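\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
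\newcommand{\data}[1]{\widehat{\xi}^{\,#1}}
\newcommand{\Jdro}{J^\star_{\mathrm{DRO}}}
\newcommand{\Wbar}{\overline{W}}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{Exact convergence and sharp dimension-free rates of distributed cutting-surface ADMM for semi-infinite and distributionally robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the distributed cutting-surface ADMM of Cherukuri, Zolanvari, Banjac, and Hota. They proved asymptotic convergence up to a fixed tolerance and asked whether a vanishing tolerance leads to an exact optimizer. We show that it does, for every schedule, under Slater's condition, which always holds for their Wasserstein distributionally robust problem. Without this condition the averaged iterates remain exact, but every positive vanishing schedule fails for the iterates themselves on some planar example. We also determine the worst-case rate of the method, which does not depend on the dimension of the decision or of the uncertainty. It is $\Theta(k^{-1/3})$ under Slater's condition and $\Theta(k^{-1/4})$ in general. The upper bounds cover the unmodified iteration for the distributionally robust problem and for programs without local variables. Other programs need one additional proximal term. Finally, two variants reach accuracy $\eps$ with the optimal order of $\eps^{-2}$ maximizations over the uncertainty. One stores a single cut per agent, and the other uses only $O(\eps^{-1})$ communication rounds.
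\end{abstract}

\section{Introduction}\label{sec:intro}

When the samples of a learning problem are few and are held by different agents, it is natural to solve a data-driven distributionally robust optimization (DRO) problem over a network. For Wasserstein ambiguity sets, this leads to a convex semi-infinite program in which every agent has private constraints. The distributed cutting-surface ADMM of~\cite{CZBH} treats such programs with a simple loop. Each agent takes one ADMM step over a relaxation of its feasible set, looks for one violated constraint, and adds it to the relaxation. In this paper we determine when this loop finds an exact solution and how fast it does so.

\subsubsection*{1) Literature review}

The method of~\cite{CZBH} combines distributed ADMM~\cite{MBG} with the cutting-surface algorithm of~\cite{LM}. Unlike the earlier scheme~\cite{CC}, it needs no concavity in the uncertainty. Its main guarantee, \cite[Proposition III.1]{CZBH}, concerns a fixed tolerance $\eps>0$: every limit point is in consensus, is $\eps$-feasible, and costs no more than the optimum. The proof shows by a packing argument that cuts eventually stop, after which the method is ordinary ADMM. It gives no rate, and it does not apply when cuts keep arriving. Vanishing tolerances and finite memory are both listed in~\cite{CZBH} as open directions.

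Other distributed methods for semi-infinite programs include cutting-plane consensus~\cite{BNA}, which converges asymptotically, and the finitely terminating scheme of~\cite{FW}, which has an $O(\ln k/\sqrt{k})$ rate for each of its finitely constrained subproblems. The best rate we know for the semi-infinite program itself is $O(k^{-1/2})$ in the number of rounds~\cite{ACC}. That result assumes Slater's condition and a differentiable constraint known to all agents, and it uses an inner loop of exact maximizations. The authors of~\cite{ACC} also point out that no rate is known for~\cite{CZBH}. For explicitly given feasible sets, communication sliding~\cite{LLZ} attains $O(\eps^{-1})$ rounds with $O(\eps^{-2})$ subgradients. The decentralized bundle methods~\cite{ZTW,LZLXW} use cuts to model the local objectives.

In centralized optimization, a bound of order $\eps^{-3}$ is known for the proximal bundle method with a constant parameter~\cite{Kiwiel,DG}. That method moves its center only after a descent test. The method of~\cite{CZBH} has no such test, and its center and multipliers move at every iteration.

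\subsubsection*{2) Setup and contributions}

We keep the setup of~\cite{CZBH} and let each agent choose its own tolerance at each iteration. Our contributions are the following.
\begin{enumerate}
\item \emph{Exactness.} With any vanishing tolerances, the averaged iterates approach the solution set. Under Slater's condition, so do the iterates (Proposition~\ref{pr:exact}). The condition cannot be dropped (Proposition~\ref{pr:counter}), but it is automatic for DRO (Proposition~\ref{pr:dro}). This answers the question of~\cite{CZBH}.
\item \emph{Sharp rates.} With penalty $\rho$, the leading error term after $k$ iterations is of order $(\rho k)^{-1/3}$ under Slater's condition and $(\rho k)^{-1/4}$ in general (Proposition~\ref{pr:rate}). No dimension enters the bounds, and both are attained (Proposition~\ref{pr:lower}).
\item \emph{Memory and communication.} With a suitable $\rho$, one stored cut and one maximization per iteration give the optimal order $k^{-1/2}$. If cuts are instead repeated between exchanges, then $O(\eps^{-1})$ rounds and $O(\eps^{-2})$ maximizations suffice, against $O(\eps^{-2})$ rounds in~\cite{ACC}. Both results allow private nonsmooth constraints and inexact maximization (Proposition~\ref{pr:variants}).
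\end{enumerate}

The main new tool is Lemma~\ref{le:sqrt}. The usual analysis of ADMM bounds the squared residuals by a quantity $B^2$, which here grows with the accumulated infeasibility. We show that nested relaxations allow $B^2$ to be replaced by a multiple of $B$. The proof compares the multiplier with a moving average of its own past. Comparison points built from past iterates come from last-iterate analyses of subgradient methods~\cite{SZ,ZG}. We also use standard ADMM inequalities~\cite{HY12,HY15} and the classical compactness argument for exchange methods~\cite{HK}.

\medskip\noindent
\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. All norms and inner products are Euclidean.

\section{Problem statement}\label{sec:problem}

There are $n\ge2$ agents on a connected undirected graph $\GG$ of diameter $d_\GG$. The set $\EE$ lists each edge once, with an arbitrary orientation, and $\NN_i$ is the set of neighbors of $i$. Let $\XX\subset\real^d$ be compact and convex and let $\Xi\subset\real^m$ be compact. The loss $f:\real^d\times\real^m\to\real$ is locally Lipschitz and convex in its first argument. Fix bounds $\underline f\le f\le\overline f$ on $\XX\times\Xi$ with $F:=\overline f-\underline f>0$.

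The samples $\data{1},\dots,\data{L}\in\Xi$ are partitioned among the agents. Agent $i$ holds those indexed by $I_i$, and $L_i:=|I_i|\ge1$. Let $\widehat{\mathcal P}_L$ be the set of distributions on $\Xi$ within $1$-Wasserstein distance $\theta>0$ of the empirical distribution. The DRO problem is
\begin{equation}\label{eq:dro}
\Jdro:=\min_{x\in\XX}U(x),\qquad U(x):=\sup_{\mathbb Q\in\widehat{\mathcal P}_L}\mathbb E_{\mathbb Q}[f(x,\xi)].
\end{equation}

\subsubsection*{1) Semi-infinite reformulation}

Wasserstein duality~\cite{GK,LM} states that, for every $x\in\XX$,
\begin{equation}\label{eq:dual}
U(x)=\min_{s\ge0}\Big\{\theta s+\frac1L\sum_{\ell=1}^L\psi_\ell(x,s)\Big\},\qquad
\psi_\ell(x,s):=\max_{\xi\in\Xi}\big\{f(x,\xi)-s\norm{\xi-\data{\ell}}\big\}.
\end{equation}
Since $\underline f\le\psi_\ell\le\overline f$, the minimum is attained in $[0,F/\theta]$. Introducing epigraph variables for the $\psi_\ell$ turns~\eqref{eq:dro} into an instance of
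\begin{equation}\label{eq:sip}
J^\star:=\min\Big\{\sum_{i=1}^n\big(\varphi_i(z_i)+h_i(y)\big)\ \Big|\ y\in\YY,\ z_i\in\ZZ_i,\ g_i(y,z_i,\xi)\le0\ \ \forall\xi\in\Xi_i,\ i\in[n]\Big\}.
\end{equation}
The details are recalled in Section~\ref{sec:dro}. For~\eqref{eq:sip} we assume throughout that the problem is feasible, that $\YY$, $\ZZ_i$, $\Xi_i$ are nonempty compact subsets of Euclidean spaces, and that $\YY$ and $\ZZ_i$ are convex. The functions $\varphi_i$, $h_i$, and $g_i(\cdot,\cdot,\xi)$ are convex and finite everywhere, and $g_i$ is jointly continuous. Agent $i$ knows $\YY$ and the data with index $i$.

\subsubsection*{2) Measures of accuracy}

Agent $i$ maintains a point $w_i=(y_i,z_i)\in\WW_i:=\YY\times\ZZ_i$. Let
\[
G_i(w_i):=\max_{\xi\in\Xi_i}g_i(w_i,\xi),\qquad \FF_i:=\{w_i\in\WW_i\mid G_i(w_i)\le0\},
\]
and let $\WW$ and $\FF$ be the products of the sets $\WW_i$ and $\FF_i$. The cost, disagreement, and violation of $W=(w_i)_{i\in[n]}\in\WW$ are
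\[
J(W):=\sum_{i=1}^n\big(\varphi_i(z_i)+h_i(y_i)\big),\qquad r(W):=(y_i-y_j)_{(i,j)\in\EE},\qquad \nu(W):=\max_{i\in[n]}[G_i(w_i)]_+ .
\]
We call $W$ an \emph{$\eps$-solution} if $r(W)=0$, $\nu(W)\le\eps$, and $J(W)\le J^\star$. These are the three properties established in~\cite{CZBH}. The $0$-solutions are the optimizers of~\eqref{eq:sip}, and we fix one of them, $W^\star$. Set $\Delta:=J^\star-\min_\WW J$. Let $M_g>0$ bound the norms of the subgradients of all functions $g_i(\cdot,\xi)$ on $\WW_i$.

Some results use one of the following conditions.
\begin{itemize}
\item[(S)] \emph{Slater's condition.} There are $W^\circ\in\WW$ and $\sigma>0$ with $r(W^\circ)=0$ and $G_i(w_i^\circ)\le-\sigma$ for all $i$.
\item[(M)] \emph{Existence of multipliers.} There are $\pi$ and $\kappa\ge0$ with $J(W)+\ip{\pi}{r(W)}+\kappa\nu(W)\ge J^\star$ for all $W\in\WW$.
\end{itemize}

\begin{lemma}\longthmtitle{Size of the multipliers}\label{le:mult}
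Let every $h_i$ be $M_h$-Lipschitz on $\YY$. Then (S) implies (M) with $\kappa=(J(W^\circ)-J^\star)/\sigma$ and $\norm{\pi}\le\Gamma:=\sqrt{d_\GG}\,(nM_h+\kappa M_g)$.
\end{lemma}
\begin{proof}
If $r(W)=0$, then $(\sigma W+\nu(W)W^\circ)/(\sigma+\nu(W))$ is feasible, so convexity gives $J(W)+\kappa\nu(W)\ge J^\star$. For general $W$, the Cauchy--Schwarz inequality along a shortest path gives
\begin{equation}\label{eq:path}
\norm{y_i-y_j}\le\sqrt{d_\GG}\,\norm{r(W)}\qquad\text{for all }i,j\in[n].
\end{equation}
Replacing every $y_i$ by $y_1$ therefore shows that $J+\Gamma\norm{r}+\kappa\nu\ge J^\star$ on $\WW$. The minimax theorem on $\WW\times\{\norm{\pi}\le\Gamma\}$ yields $\pi$.
\end{proof}

\section{Exactness and rate of cutting-surface ADMM for semi-infinite programs}\label{sec:general}

In this section we recall the algorithm, derive its basic inequalities, and prove the convergence results.

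\begin{algo}\longthmtitle{Distributed cutting-surface ADMM with varying tolerances}\label{alg:main}
Fix $\rho>0$ and $\tau\in\{0,1\}$. Agent $i$ starts with $w_i^0\in\WW_i$, $p_i^0=0$, $\Xi_i^0=\emptyset$, and $\FF_i^0=\WW_i$. For $k=1,2,\dots$, it does the following.
\begin{itemize}
\item[1.] Exchange $y_i^{k-1}$ with the neighbors and set $p_i^k=p_i^{k-1}+\rho\sum_{j\in\NN_i}(y_i^{k-1}-y_j^{k-1})$.
\item[2.] Let $w_i^k$ be a minimizer over $\FF_i^{k-1}$ of
\[
\varphi_i(z_i)+h_i(y_i)+\ip{p_i^k}{y_i}+\rho\sum_{j\in\NN_i}\Big\|y_i-\frac{y_i^{k-1}+y_j^{k-1}}2\Big\|^2+\frac{\rho\tau}2\norm{z_i-z_i^{k-1}}^2 .
\]
\item[3.] Choose $\eps_i^k\ge0$ and find $\xi_i^k\in\Xi_i$ with $g_i(w_i^k,\xi_i^k)\ge G_i(w_i^k)-\eps_i^k/2$.
\item[4.] If $g_i(w_i^k,\xi_i^k)>\eps_i^k/2$, set $\Xi_i^k=\Xi_i^{k-1}\cup\{\xi_i^k\}$. Otherwise set $\Xi_i^k=\Xi_i^{k-1}$. Let
$\FF_i^k=\{w_i\in\WW_i\mid g_i(w_i,\xi)\le0\ \forall\xi\in\Xi_i^k\}$.
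\end{itemize}
\end{algo}

\begin{quote}
\emph{[Informal description of Algorithm~\ref{alg:main}]:} Steps 1 and 2 are one ADMM iteration on the current relaxation. Step 3 is one call to a maximization oracle, and Step 4 stores its answer as a cut if the violation is large enough. For $\tau=0$ and a constant tolerance this is exactly \cite[Algorithm 1]{CZBH}. The option $\tau=1$ adds a proximal term for the local variables.
\end{quote}

We write $\FF^k:=\prod_i\FF_i^k$, so that $\FF\subset\FF^k\subset\FF^{k-1}$. We also write $\eps_k:=\max_i\eps_i^k$, $\nu_k:=\nu(W^k)$, and
\[
\Wbar^k:=\frac1k\sum_{t=1}^kW^t,\qquad \bar\eps_k:=\frac1k\sum_{t=1}^k\eps_t,\qquad \bar\nu_k:=\frac1k\sum_{t=1}^k\nu_t .
\]
By convexity, $\nu(\Wbar^k)\le\bar\nu_k$.

To write the iteration compactly, let $u(W):=\big((y_i+y_j)_{(i,j)\in\EE},(\tau z_i)_{i\in[n]}\big)$. Fix $R>0$ with
\[
R^2\ge4|\EE|\diam(\YY)^2+\tau\sum_{i=1}^n\diam(\ZZ_i)^2 .
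\]
Then $\norm{u(W)-u(W')}\le R$ and $\norm{r(W)}\le R/2$ on $\WW$. Set
\[
r^k:=r(W^k),\qquad u^k:=u(W^k),\qquad \lambda^k:=\sum_{t=0}^kr^t,\qquad \delta_k:=\big(\norm{r^k}^2+\norm{u^k-u^{k-1}}^2\big)^{1/2}.
\]
The residual $\delta_k$ satisfies $\delta_k^2\le\frac54R^2$. Define the Lagrangian and its scaled deficit by
\[
\LL(W,\lambda):=J(W)+\rho\ip{\lambda}{r(W)},\qquad D(W,\lambda):=\frac2\rho\big(J^\star-\LL(W,\lambda)\big).
\]
The function $D$ is affine in $\lambda$, and $D(W^\star,\cdot)=0$. By the parallelogram law, the objectives in Step 2 add up to
\begin{equation}\label{eq:A}
A_k(W):=\LL(W,\lambda^{k-1})+\frac\rho2\norm{r(W)}^2+\frac\rho2\norm{u(W)-u^{k-1}}^2 .
\end{equation}
Since $W^k$ minimizes $A_k$ over $\FF^{k-1}$, we have
\begin{equation}\label{eq:opt}
\LL(W,\lambda^k)-\LL(W^k,\lambda^k)+\rho\ip{u^k-u^{k-1}}{u(W)-u^k}\ge0\qquad\forall W\in\FF^{k-1}.
\end{equation}
Let $a_k:=D(W^k,\lambda^k)-\norm{u^k-u^{k-1}}^2$. Expanding squares gives, for all $W\in\FF^{k-1}$ and all $\mu$,
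\begin{align}
D(W,\lambda^k)&\le a_k+\norm{u(W)-u^{k-1}}^2-\norm{u(W)-u^k}^2,\label{eq:B1}\\
a_k+\delta_k^2&=D(W^k,\mu)+\norm{\lambda^{k-1}-\mu}^2-\norm{\lambda^k-\mu}^2.\label{eq:B2}
\end{align}
Here~\eqref{eq:B1} restates~\eqref{eq:opt}, while~\eqref{eq:B2} uses only $\lambda^k-\lambda^{k-1}=r^k$. Summing them, we obtain for $W\in\FF$ and $0\le j<k$
\begin{equation}\label{eq:window}
\sum_{t=j+1}^k\big(\delta_t^2+D(W,\lambda^t)-D(W^t,\mu)\big)+\norm{\lambda^k-\mu}^2\le R^2+\norm{\lambda^j-\mu}^2 .
\end{equation}
For a given $\mu$, define the nondecreasing sequence $B_k\ge R$ by
\begin{equation}\label{eq:Bdef}
B_k^2:=R^2+\norm{\lambda^0-\mu}^2+\sum_{t=1}^k[D(W^t,\mu)]_+ .
\end{equation}
Take $W=W^\star$ and $j=0$ in~\eqref{eq:window}. This yields
\begin{equation}\label{eq:ergodic}
\sum_{t=1}^k\delta_t^2\le B_k^2,\qquad \norm{r(\Wbar^k)}\le\frac{2B_k}k,\qquad J(\Wbar^k)\le J^\star+\frac{\rho R^2}k .
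\end{equation}
The second bound uses $k\,r(\Wbar^k)=\lambda^k-\lambda^0$, and the third uses $\mu=0$ and the convexity of $J$. We will use two choices of $\mu$:
\begin{align}
&\mu=0: && B_k^2\le\tfrac54R^2+2k\Delta/\rho,\label{eq:Bgen}\\
&\mu=\pi/\rho\text{ under (M)}: && B_k^2\le R_\star^2+2\kappa k\bar\nu_k/\rho,\qquad R_\star:=2R+\norm{\pi}/\rho.\label{eq:Bmult}
\end{align}

The first result does not require the tolerances to be monotone, summable, or coordinated.

\begin{proposition}\longthmtitle{Exact convergence}\label{pr:exact}
Consider Algorithm~\ref{alg:main} with either value of $\tau$, and suppose $\eps_\infty:=\limsup_k\eps_k<\infty$.
\begin{enumerate}
\item Every limit point of $\{\Wbar^k\}$ is an $\eps_\infty$-solution.
\item If (S) holds, then $\{\lambda^k\}$ is bounded, $\delta_k\to0$, and every limit point of $\{W^k\}$ is an $\eps_\infty$-solution.
\end{enumerate}
In particular, if $\eps_k\to0$, these limit points are optimizers of~\eqref{eq:sip}.
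\end{proposition}
\begin{proof}
We first show that $\limsup_k\nu_k\le\eps_\infty$. Otherwise there are $i$ and $\eta>0$ with $G_i(w_i^k)\ge\eps_i^k+\eta$ for infinitely many $k$. For these $k$ we have $g_i(w_i^k,\xi_i^k)\ge\eps_i^k/2+\eta$, so the cut is stored. Pass to a subsequence along which $(w_i^k,\xi_i^k)\to(w,\xi)$. Then $g_i(w,\xi)\ge\eta$. But $g_i(w_i^{k'},\xi_i^k)\le0$ for $k'>k$, which gives $g_i(w,\xi)\le0$, a contradiction. Part (i) now follows from~\eqref{eq:ergodic} and~\eqref{eq:Bgen}. For the rest of the proof, assume (S).

\emph{The multipliers are bounded.} By continuity of the $G_i$, we may assume that the common component $y^\circ$ of $W^\circ$ lies in the relative interior of $\YY$. Let $V$ be the subspace parallel to the affine hull of $\YY$. Every $\lambda^k$ belongs to the subspace
\[
V':=\{(v_i-v_j)_{(i,j)\in\EE}\mid v\in V^n\}.
\]
The points $(y^\circ+v_i,z_i^\circ)_{i\in[n]}$ lie in $\FF$ for all small $v\in V^n$. Hence $r(\FF)$ contains a ball of $V'$ of some radius $\varrho>0$ around the origin. Choose $W\in\FF$ with $\ip{\lambda^k}{r(W)}=-\varrho\norm{\lambda^k}$. Then~\eqref{eq:opt} gives
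\[
\tfrac12\big(\norm{\lambda^k}^2-\norm{\lambda^{k-1}}^2\big)\le\ip{\lambda^k}{r^k}\le C-\varrho\norm{\lambda^k},
\]
where $C$ does not depend on $k$. Thus $\norm{\lambda^k}\le\max\{\norm{\lambda^{k-1}},C/\varrho\}$, and the sequence is bounded.

\emph{The residual vanishes.} Let $\FF^\infty:=\bigcap_k\FF^k$. These sets are nested and compact, so the distance from $W^k$ to $\FF^\infty$ tends to zero. Inequality~\eqref{eq:opt} at iteration $k+1$ holds on $\FF^\infty$. As the multipliers are bounded, it therefore holds at $W=W^k$ up to an error $o(1)$. Add to it~\eqref{eq:opt} at iteration $k$ with $W=W^{k+1}$. Writing $\zeta^k:=(r^k,u^k-u^{k-1})$, we get $\ip{\zeta^{k+1}}{\zeta^k-\zeta^{k+1}}\ge-o(1)$, that is,
\begin{equation}\label{eq:almost}
\delta_{k+1}^2+\norm{\zeta^{k+1}-\zeta^k}^2\le\delta_k^2+o(1).
\end{equation}
Let $\bar\delta:=\limsup_k\delta_k$, and let $k$ run through a subsequence with $\delta_k\to\bar\delta$. By~\eqref{eq:almost}, we have $\delta_{k-1}\to\bar\delta$ and $\zeta^k-\zeta^{k-1}\to0$ along it. By induction, $\zeta^k-\zeta^{k-j}\to0$ for each fixed $j$. So for each fixed $T$,
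\[
\norm{(\lambda^k-\lambda^{k-T},\,u^k-u^{k-T})}=\Big\|\sum_{j=0}^{T-1}\zeta^{k-j}\Big\|\longrightarrow T\bar\delta .
\]
The left side is bounded uniformly in $k$ and $T$, which forces $\bar\delta=0$.

It follows that $r^k\to0$. Finally,~\eqref{eq:opt} with $W=W^\star$ gives $J(W^k)\le J^\star+\rho(\norm{\lambda^k}+R)\delta_k$. This proves (ii).
\end{proof}

The proof above relies on compactness and gives no rate. The next result obtains one from Lemma~\ref{le:sqrt} in the appendix.

\begin{proposition}\longthmtitle{Dimension-free rate of convergence}\label{pr:rate}
Suppose that~\eqref{eq:sip} has no local variables or that $\tau=1$, and let $M:=2M_g$. For all $k\ge1$, Algorithm~\ref{alg:main} satisfies $J(\Wbar^k)\le J^\star+\rho R^2/k$ and
\begin{equation}\label{eq:rate4}
\bar\nu_k\le\bar\eps_k+\frac{6MR}{\sqrt k}+6M\Big(\frac{\Delta R^2}{\rho k}\Big)^{1/4},\qquad
\norm{r(\Wbar^k)}\le\frac{3R}k+3\sqrt{\frac{\Delta}{\rho k}} .
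\end{equation}
If (M) holds, and in particular under (S), then also
\begin{equation}\label{eq:rate3}
\bar\nu_k\le\frac43\bar\eps_k+7M\sqrt{\frac{RR_\star}k}+11\Big(\frac{\kappa M^4R^2}{\rho k}\Big)^{1/3},\qquad
\norm{r(\Wbar^k)}\le\frac{2R_\star}k+3\sqrt{\frac{\kappa\bar\nu_k}{\rho k}} .
\end{equation}
\end{proposition}
\begin{proof}
The bounds on cost and disagreement follow from~\eqref{eq:ergodic}--\eqref{eq:Bmult}, so it remains to bound $\bar\nu_k$. For a neighbor $j$ of $i$, write $2y_i=(y_i+y_j)+(y_i-y_j)$. With the Cauchy--Schwarz inequality, this gives
\[
\norm{y_i^{t+1}-y_i^t}+\tau\norm{z_i^{t+1}-z_i^t}\le\tfrac32\delta_{t+1}+\tfrac12\delta_t .
\]
Since $\frac32\delta_{k+1}\le2R$, we obtain
\begin{equation}\label{eq:move}
\sum_{t=1}^k\max_i\big(\norm{y_i^{t+1}-y_i^t}+\tau\norm{z_i^{t+1}-z_i^t}\big)\le2\Big(R+\sum_{t=1}^k\delta_t\Big).
\end{equation}
If agent $i$ stores no cut at iteration $t$, then $G_i(w_i^t)\le\eps_t$. If it stores one, then $g_i(w_i^{t+1},\xi_i^t)\le0$. In both cases $G_i(w_i^t)\le\eps_t+M_g\norm{w_i^{t+1}-w_i^t}$. By~\eqref{eq:move} and the hypothesis on the local variables,
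\begin{equation}\label{eq:V}
k\bar\nu_k\le k\bar\eps_k+M\Big(R+\sum_{t=1}^k\delta_t\Big).
\end{equation}
This is the only place where that hypothesis is used. Lemma~\ref{le:sqrt} gives $\sum_{t\le k}\delta_t\le4\sqrt{kRB_k}$, and $R\le\sqrt{kRB_k}$. Therefore
\begin{equation}\label{eq:master}
\bar\nu_k\le\bar\eps_k+5M\sqrt{RB_k/k}.
\end{equation}
Inserting~\eqref{eq:Bgen} proves~\eqref{eq:rate4}. Inserting~\eqref{eq:Bmult} gives
\[
\bar\nu_k\le\bar\eps_k+5M\sqrt{RR_\star/k}+c\,\bar\nu_k^{1/4},\qquad c^4:=\frac{1250\,\kappa M^4R^2}{\rho k}.
\]
Young's inequality $c\,\bar\nu_k^{1/4}\le\frac14\bar\nu_k+\frac34c^{4/3}$ now yields~\eqref{eq:rate3}.
\end{proof}

Under (M), the tolerances $\eps_k=O(k^{-1/3})$ thus give an error $O(k^{-1/3})$ for every fixed $\rho$. With a constant tolerance $\eps$, as in~\cite{CZBH}, the error is $O(\eps)$ after $O(\eps^{-3})$ iterations. In comparison, the packing argument of~\cite{CZBH} allows on the order of $\eps^{-m}$ cuts and does not bound the time of the last one.

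\begin{remark}\longthmtitle{Role of the local variables}
Some hypothesis on the local variables is needed for a dimension-free rate. If $\YY$ is a point and $\tau=0$, Algorithm~\ref{alg:main} contains Kelley's method, which can take exponentially many steps in the dimension~\cite[Section 3.3.2]{Nesterov}. For the DRO problem we verify~\eqref{eq:V} with $\tau=0$ in Section~\ref{sec:dro}.
\end{remark}

Section~\ref{sec:examples} shows that the exponents in Proposition~\ref{pr:rate} are exact for fixed $\rho$. Better orders are obtained by tuning $\rho$ or by cutting more often. We consider two variants.
\begin{itemize}
\item In the \emph{single-cut variant}, agent $i$ takes a subgradient $\gamma_i^k$ of $g_i(\cdot,\xi_i^k)$ at $w_i^k$, discards all earlier cuts, and replaces Step 4 by
\[
\FF_i^k=\{w_i\in\WW_i\mid g_i(w_i^k,\xi_i^k)+\ip{\gamma_i^k}{w_i-w_i^k}\le0\}.
\]
\item In the \emph{repeated-cut variant}, the tolerance is a constant $\eps>0$. Within iteration $k$, agent $i$ repeats Steps 2--4, with the same objective and the updated relaxation, until no cut is stored. The last minimizer is $w_i^k$ and the last relaxation is $\FF_i^k$.
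\end{itemize}

\begin{proposition}\longthmtitle{Finite memory and few communication rounds}\label{pr:variants}
Assume (M) and the hypothesis of Proposition~\ref{pr:rate}. Both variants satisfy~\eqref{eq:ergodic} and~\eqref{eq:Bmult}, and the following hold.
\begin{enumerate}
\item The single-cut variant satisfies
\[
\bar\nu_k\le2\bar\eps_k+\frac{4MR_\star}{\sqrt k}+\frac{2\kappa M^2}\rho .
\]
Hence, with $\rho=\sqrt K$ and $\bar\eps_K\le K^{-1/2}$, the excess cost, disagreement, and violation of $\Wbar^K$ are $O(K^{-1/2})$.
\item The repeated-cut variant satisfies $\nu_k\le\eps$ for all $k$. In its first $k$ iterations, all agents together call the oracle at most
\[
nk+\frac{8M_g^2}{\eps^2}\Big(2R_\star^2+\frac{\Delta+4\kappa k\eps}{\rho}\Big)
\]
times. Hence, for any fixed $\rho$, the three errors are $O(\eps)$ after $\lceil1/\eps\rceil$ rounds and $O(\eps^{-2})$ calls.
\end{enumerate}
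\end{proposition}
\begin{proof}
In both variants, $W^k$ minimizes $A_k$ over a convex set containing $\FF$. This is all that~\eqref{eq:window}--\eqref{eq:Bmult} require.

(i) The linearized cut gives $g_i(w_i^t,\xi_i^t)\le M_g\norm{w_i^{t+1}-w_i^t}$, so~\eqref{eq:V} still holds. By~\eqref{eq:ergodic}, $\sum_{t\le k}\delta_t\le\sqrt k\,B_k$. With~\eqref{eq:Bmult}, we get
\[
\bar\nu_k\le\bar\eps_k+2MR_\star/\sqrt k+M\sqrt{2\kappa\bar\nu_k/\rho}.
\]
The last term is at most $\bar\nu_k/2+\kappa M^2/\rho$, and the claim follows.

(ii) Each local objective is $\rho$-strongly convex. A stored cut moves the local minimizer by more than $\eps/(2M_g)$, so it raises the local optimal value by at least $\rho\eps^2/(8M_g^2)$. This value is bounded above because $\FF_i\neq\emptyset$. Each inner loop therefore ends, and then $G_i(w_i^k)\le\eps$.

The total increase over all agents in iteration $t$ is $A_t(W^t)-\min_{\FF^{t-1}}A_t$. Let $Q_t:=J^\star-\rho a_t/2$. By~\eqref{eq:A},
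\[
A_t(W^t)=Q_t-\tfrac\rho2\norm{r^t}^2\le Q_t .
\]
In this variant,~\eqref{eq:B1} at iteration $t-1$ holds on $\FF^{t-1}$. So for $t\ge2$ and $W\in\FF^{t-1}$,
\[
A_t(W)\ge Q_{t-1}+\tfrac\rho2\big(2\norm{u(W)-u^{t-1}}^2-\norm{u(W)-u^{t-2}}^2\big)\ge Q_{t-1}-\rho\delta_{t-1}^2 .
\]
Moreover $A_1\ge J^\star-\Delta-\frac\rho2\norm{\lambda^0}^2$, and~\eqref{eq:B1} with $W=W^\star$ gives $Q_k\le J^\star+\rho R^2/2$. By telescoping, the increases in the first $k$ iterations add up to at most
\[
\Delta+\rho R^2+\rho\sum_{t=1}^k\delta_t^2\le\Delta+2\rho B_k^2 .
\]
Divide by $\rho\eps^2/(8M_g^2)$ and use~\eqref{eq:Bmult} to bound the number of cuts. In addition, each agent makes one call per iteration that produces no cut.
\end{proof}

\begin{remark}\longthmtitle{Comparison with literature}
The order $\eps^{-2}$ of oracle calls is optimal among dimension-free bounds for methods that access the constraints only through the oracle. Indeed,~\eqref{eq:sip} contains the minimization over a ball of a maximum of affine functions, for which this lower bound is classical~\cite[Section 3.2.1]{Nesterov}. Part (i) matches the rate of~\cite{ACC} without an inner loop or a shared constraint. Part (ii) improves the number of rounds in~\cite{ACC} from $O(\eps^{-2})$ to $O(\eps^{-1})$. It attains the two orders of~\cite{LLZ} for semi-infinite constraints, and its iterations use no Lipschitz constant or multiplier bound.
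\end{remark}

\section{Exactness and rate of cutting-surface ADMM for DRO}\label{sec:dro}

We now apply the results to~\eqref{eq:dro}. Let $y=(x,s)$, $\YY=\XX\times[0,F/\theta]$, and $h_i(y)=L_i\theta s$. The first algorithm below is \cite[Algorithm 2]{CZBH} with varying tolerances.

\begin{algo}\longthmtitle{Distributed cutting-surface ADMM for DRO}\label{alg:dro}
Run Algorithm~\ref{alg:main} with $\tau=0$, $\Xi_i=\Xi$, $z_i=(v_\ell)_{\ell\in I_i}\in[\underline f,\underline f+LF]^{L_i}$, $\varphi_i(z_i)=\sum_{\ell\in I_i}v_\ell$, and
\[
g_i(y,z_i,\xi)=\max_{\ell\in I_i}\big\{f(x,\xi)-s\norm{\xi-\data{\ell}}-v_\ell\big\}.
\]
\end{algo}

\begin{algo}\longthmtitle{Finite-memory version}\label{alg:mem}
Run the single-cut variant with $\tau=1$, $\Xi_i=\Xi^{L_i}$, a scalar $z_i\in[\underline f,\overline f]$, $\varphi_i(z_i)=L_iz_i$, and
\[
g_i\big(y,z_i,(\xi_\ell)_{\ell\in I_i}\big)=\frac1{L_i}\sum_{\ell\in I_i}\big(f(x,\xi_\ell)-s\norm{\xi_\ell-\data{\ell}}\big)-z_i .
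\]
\end{algo}

In both cases $J^\star=L\Jdro$ by~\eqref{eq:dual}, and one approximate maximization per local sample implements an oracle call. Let $M_f$ be the sum of $\theta$, $\diam(\Xi)$, and a bound on the subgradients of the functions $f(\cdot,\xi)$ on $\XX$. Denote by $\bar x_j^k$ the average of $x_j^1,\dots,x_j^k$.

\begin{proposition}\longthmtitle{Convergence for DRO}\label{pr:dro}
The following hold for every agent $j$.
\begin{enumerate}
\item Algorithm~\ref{alg:dro} satisfies $\limsup_kU(x_j^k)\le\Jdro+\limsup_k\eps_k$. If $\eps_k\to0$, every limit point of $\{x_j^k\}$ is an optimizer of~\eqref{eq:dro}.
\item Algorithm~\ref{alg:dro} satisfies $U(\bar x_j^k)\le\Jdro+C_1(\bar\eps_k+k^{-1/3})$ for all $k$.
\item Algorithm~\ref{alg:mem} with $\rho=L\sqrt K$ satisfies $U(\bar x_j^K)\le\Jdro+C_2(\bar\eps_K+K^{-1/2})$. Apart from the problem data, each agent keeps $O(d)$ numbers between iterations.
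\end{enumerate}
The constant $C_2$ depends only on $\GG$, $M_f$, $F$, $\theta$, and $\diam(\XX)$. The constant $C_1$ depends only on these quantities, $\rho$, and $L$.
\end{proposition}
\begin{proof}
The functions $\theta s+\psi_\ell(y)$ are $M_f$-Lipschitz on $\YY$. In both formulations,
\[
\sum_{\ell\in I_i}\psi_\ell(y_i)\le\varphi_i(z_i)+L_i\nu(W).
\]
So~\eqref{eq:dual} and~\eqref{eq:path} give, for all $W\in\WW$,
\begin{equation}\label{eq:transfer}
J^\star\le L\,U(x_j)\le J(W)+L\nu(W)+LM_f\sqrt{d_\GG}\,\norm{r(W)} .
\end{equation}
By the minimax theorem, (M) holds with $\kappa=L$ and $\norm{\pi}\le LM_f\sqrt{d_\GG}$.

(i) Setting every $v_\ell$ to $\underline f+LF$ makes $G_i\le-(L-1)F<0$. Thus (S) holds, and the claim follows from Proposition~\ref{pr:exact} and~\eqref{eq:transfer}.

(ii) It suffices to prove~\eqref{eq:V} with $M=5LM_f$. Then~\eqref{eq:rate3} holds with this $M$, and we apply~\eqref{eq:transfer} to $\Wbar^k$. For $\ell\in I_i$, define
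\[
\psi_\ell^t(y):=\max\Big\{\underline f,\ \max_{\xi\in\Xi_i^t}\big(f(x,\xi)-s\norm{\xi-\data{\ell}}\big)\Big\},
\]
with $\psi_\ell^t=\underline f$ if $\Xi_i^t$ is empty. These functions are $M_f$-Lipschitz, nondecreasing in $t$, and bounded above by $\psi_\ell$. Since $\tau=0$, Step 2 selects $v_\ell^t=\psi_\ell^{t-1}(y_i^t)$. Let
\[
P_i^t:=\sum_{\ell\in I_i}(\psi_\ell-\psi_\ell^{t-1})(y_i^t)\in[0,L_iF].
\]
If $G_i(w_i^t)>\eps_t$, a cut is stored, and some $\ell\in I_i$ satisfies
\[
\psi_\ell^t(y_i^t)-\psi_\ell^{t-1}(y_i^t)\ge g_i(w_i^t,\xi_i^t)\ge G_i(w_i^t)-\eps_t .
\]
In every case, therefore,
\[
P_i^{t+1}\le P_i^t-[G_i(w_i^t)-\eps_t]_++2L_iM_f\norm{y_i^{t+1}-y_i^t}.
\]
Summing over $i$ and $t$ and using~\eqref{eq:move}, we get
\[
k\bar\nu_k\le k\bar\eps_k+LF+4LM_f\Big(R+\sum_{t=1}^k\delta_t\Big).
\]
Since $F\le\theta\diam(\YY)\le M_fR$, this is~\eqref{eq:V}.

(iii) We may take $M_g=M_f+1$ and $R^2=4|\EE|\diam(\YY)^2+nF^2$. We have $\kappa/\rho=K^{-1/2}$, $R_\star\le2R+M_f\sqrt{d_\GG}$, and $\rho R^2/(LK)=R^2K^{-1/2}$. Now combine Proposition~\ref{pr:variants}(i) with~\eqref{eq:ergodic},~\eqref{eq:Bmult}, and~\eqref{eq:transfer}. Each agent stores its iterate, its running average, $p_i^k$, and one linear inequality.
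\end{proof}

Part (i) confirms the expectation stated in~\cite{CZBH}. Part (iii) addresses the finite-memory question raised there: neither the state of an agent nor the number of rounds grows with the sample size.

\section{Worst-case examples}\label{sec:examples}

Here we show that the results of Section~\ref{sec:general} are sharp. The examples have two agents joined by an edge and no local variables, and the oracle returns exact maximizers.

\begin{proposition}\longthmtitle{The rates are attained}\label{pr:lower}
Let $\rho>0$, let $K\ge\max\{\rho^2,1/\rho\}$ be an integer, and let all tolerances be zero. For each $p\in\{3,4\}$ there are an instance of~\eqref{eq:sip} with $R^2=24$, $M_g=\sqrt2$, $M_h=1$, $\Delta\le2$, and an initial point, such that
\[
\nu(W)\ge\tfrac1{32}(\rho K)^{-1/p}
\]
for every convex combination $W$ of the iterates $W^1,\dots,W^K$ of Algorithm~\ref{alg:main}. For $p=3$, the instance satisfies (S) with $\sigma=1/2$.
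\end{proposition}
\begin{proof}
Let $\omega:=\frac18(\rho K)^{-1/p}$. Set $\vartheta:=1$ if $p=3$ and $\vartheta:=\omega$ if $p=4$. Let
\[
q:=\sqrt{1-\omega^2},\qquad \eta:=2\rho\omega^4,\qquad H:=\eta+\frac1{2\rho}.
\]
Then $1-q\le\omega^2$ and $1/H\le2\rho$. In both cases, the assumption on $K$ gives
\begin{equation}\label{eq:par}
\omega\le\vartheta\le1,\qquad \vartheta\rho\omega\le\tfrac18,\qquad \vartheta K\eta\le\tfrac\omega4 .
\end{equation}
Let $e_k$ be the standard basis of $\real^{K+1}$. Define $x^1:=e_1$ and $x^{k+1}:=qx^k+\omega e_{k+1}$, so that $\ip{x^j}{x^k}=q^{|j-k|}$.

The variable is $y=(x,a,b)$, and $\YY$ is the product of the unit ball of $\real^{K+1}$ with $[0,1]^2$. Both agents have the cost $a$ and the same constraints, indexed by $\{0,1,\dots,K\}$. These are
\[
g(y,0):=\omega/2-\vartheta a,\qquad g(y,k):=\max\{g_k'(y),\vartheta g_k''(y)\}\quad(k\in[K]),
\]
with the affine functions
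\[
g_k'(y):=\frac{\ip{x^k-qx^{k+1}}{x}}\omega-b,\qquad
g_k''(y):=\frac{\ip{x^k-x^{k+1}}{x-x^{k+1}}}H+k\eta-a .
\]
The piece $g_k'$ will make the oracle select $k$, and the piece $g_k''$ will determine the next iterate.

We have $\norm{x^k-qx^{k+1}}=\omega$ and $\norm{x^k-x^{k+1}}\le\sqrt2\,\omega$. So by~\eqref{eq:par} all constraints are $\sqrt2$-Lipschitz. At $y=(0,1,1)$ we have $g_k'=-1$, while $\vartheta g_k''$ and $g(\cdot,0)$ are at most $\omega/2-\vartheta\le-\vartheta/2$. Thus the problem is feasible, and (S) holds with $\sigma=\vartheta/2$.

Let $y^k:=(x^k,(k-1)\eta,0)\in\YY$ for $k\in[K+1]$. For $j=k+1+l$ with $l\ge0$,
\begin{equation}\label{eq:later}
g_k'(y^j)=0,\qquad g_k''(y^j)=\frac{(1-q)(1-q^l)}H-l\eta\le l(2\rho\omega^4-\eta)=0 .
\end{equation}
For $j\le k$,
\begin{equation}\label{eq:earlier}
g_k'(y^j)=\omega q^{k-j},\qquad \vartheta g_k''(y^j)\le\vartheta\Big(\frac{2(1-q)}H+K\eta\Big)\le\frac{3\omega}4 .
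\end{equation}
Hence the unique maximizer of $g(y^k,\cdot)$ is $k$, and the maximum is $\omega$.

Start both agents at $y^1$. They remain identical, so $p_i^k=0$, and Step 2 projects the previous iterate minus $(0,\frac1{2\rho},0)$ onto the current relaxation. The first iterate is $y^1$. Suppose the first $k\le K$ iterates are $y^1,\dots,y^k$. Then the stored cuts are $1,\dots,k$, and $y^{k+1}$ satisfies them by~\eqref{eq:later}. Moreover,
\[
y^k-(0,\tfrac1{2\rho},0)-y^{k+1}=H\nabla g_k'',\qquad g_k''(y^{k+1})=0 .
\]
So $y^{k+1}$ is the projection onto the half-space $\{g_k''\le0\}$, which contains the relaxation. It is therefore the next iterate.

Every convex combination $y$ of $y^1,\dots,y^K$ has $a\le K\eta$. By~\eqref{eq:par}, $g(y,0)\ge\omega/4$.
\end{proof}

On these instances, Lemma~\ref{le:mult} and Proposition~\ref{pr:rate} give $\bar\nu_K=O((\rho K)^{-1/p})$ with an absolute constant. Thus the violation bounds~\eqref{eq:rate4} and~\eqref{eq:rate3} are sharp in $\rho$ as well as in $K$. We next show that no positive schedule makes (S) unnecessary in Proposition~\ref{pr:exact}(ii).

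\begin{proposition}\longthmtitle{Failure of exactness without Slater's condition}\label{pr:counter}
Let $\rho>0$ and let $\eps_i^k=\eps_k$ be any positive sequence tending to zero. There is a feasible instance of~\eqref{eq:sip} with $\YY=[-1,1]^2$, linear costs, and affine constraints for which $J(W^k)>J^\star+1/2$ infinitely often.
\end{proposition}
\begin{proof}
Write $y=(a,b)$ and take $h_1=-a$ and $h_2=0$. Agent 2 has the single constraint $-b\le0$. Agent 1 has the constraints
\[
c_j\,(a+\Lambda_jb-2^{-j})\le0,\qquad j\ge1,
\]
where the positive numbers $c_j,\Lambda_j$ are chosen below, always with $c_j(2+\Lambda_j)\le2^{-j}$. Index constraint $j$ by $\xi=1/j$ and assign the zero function to $\xi=0$. Then $\Xi_1$ is compact, $g_1$ is Lipschitz on $\YY\times\Xi_1$, and $J^\star=0$. Fix any initial point. Let the oracle break ties among violated constraints in favor of the smallest $j$.

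\emph{Truncated runs.} By \emph{run $N$} we mean the execution in which agent 1 has only the constraints $j\le N$. This problem satisfies (S) and has the unique solution $(2^{-N},0)$. By Proposition~\ref{pr:exact}, the iterates of run $N$ converge to that solution, $\delta_k\to0$, and $\{\lambda^k\}$ is bounded.

By~\eqref{eq:opt}, the solution minimizes $\LL(\cdot,\lambda)$ over $\FF^\infty\supset\FF$ for every limit point $\lambda$ of $\{\lambda^k\}$. Its only active constraints are that of agent 2 and constraint $N$ of agent 1. With $r(W)=y_1-y_2$, this forces
\[
\lambda^k\longrightarrow\mu_N:=(0,-\Lambda_N/\rho).
\]
Since $\mu_N\ne0$ and the solution is interior to $\YY$, agent 2 eventually stores its cut.

Runs $N$ and $N+1$ coincide until cut $N+1$ is stored. This does happen, because their limits differ. It can be delayed for as long as we wish by making $c_{N+1}$ small, because the tolerances are positive.

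\emph{One excursion.} Let $N$ be odd, suppose the constraints $j<N$ have been chosen, and put $\gamma:=2^{-N-1}$. Choose first an integer $T$ and then $\eta\in(0,1)$ such that
\begin{equation}\label{eq:choice}
\frac{\rho(R^2+1)}{2T}\le\frac\gamma{16},\qquad \rho\eta(1+TR)\le\frac\gamma{16},\qquad \Lambda_j\eta\le1\quad(j<N).
\end{equation}
Set $\Lambda_N:=(1+2\gamma)/\eta$ and $\Lambda_{N+1}:=(1+\gamma)/\eta$. The point $W':=\big((-1,\eta),(-1,0)\big)$ lies in the set $\FF$ of run $N+1$. It satisfies $\norm{r(W')}=\eta$ and $\LL(W',\mu_N)=-2\gamma$.

Fix $c_N$. Then choose $c_{N+1}$ so small that run $N+1$ stores cut $N+1$ at an iteration $k_0>N$ by which agent 2 has stored its cut and $\norm{\lambda^{k_0}-\mu_N}\le1$. For $k_0<t\le k_0+T$ we then have
\[
\LL(W',\lambda^t)\le-2\gamma+\rho\eta(1+TR).
\]
For the same $t$, the inequality $b_2^t\ge0$ and cut $N+1$ give
\[
\LL(W^t,\mu_N)\ge-a_1^t-\Lambda_Nb_1^t\ge-2\gamma+\frac{\gamma}{1+\gamma}(1+a_1^t).
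\]
If $a_1^t\ge-1/2$ for all these $t$, then~\eqref{eq:window} with $W=W'$, $\mu=\mu_N$, and $j=k_0$ implies
\[
\frac\gamma4\le\rho\eta(1+TR)+\frac{\rho(R^2+1)}{2T}.
\]
This contradicts~\eqref{eq:choice}. So run $N+1$ has an iteration $k_N>N$ with $J(W^{k_N})=-a_1^{k_N}>1/2$.

\emph{Conclusion.} Carry out this construction for $N=1,3,5,\dots$. Each $c_j$ may be taken arbitrarily small. We may thus require every constraint $j>N+1$ to be at most $\min_{k\le k_N}\eps_k/2$ on $\YY$, which imposes finitely many conditions on each $c_j$. The execution on the full problem then agrees with run $N+1$ up to iteration $k_N$, for every odd $N$.
\end{proof}

\section{Conclusions}

We have shown that distributed cutting-surface ADMM with vanishing tolerances is exact under Slater's condition, and hence for Wasserstein DRO, and that averaging is needed in general. Its dimension-free worst-case rate is $k^{-1/3}$ under Slater's condition and $k^{-1/4}$ without it. Two variants attain the optimal order of oracle calls, one with a single stored cut and one with $O(\eps^{-1})$ rounds.

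Several questions remain. Our rates concern averages over the iterations, and the guarantee for the last iterate is only asymptotic. The examples of Proposition~\ref{pr:lower} have dimension $K+3$ and are not DRO instances, so faster rates may hold in fixed dimension or for DRO. Finally, we count each nonconvex maximization as one oracle call and do not address its cost.

\section*{Appendix}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The following estimate is used in the proof of Proposition~\ref{pr:rate}. Because the relaxations are nested, the optimality condition of each iteration can be evaluated at every later iterate. An average of past multipliers therefore gives a lower bound on the Lagrangian that no later cut invalidates.

\begin{lemma}\longthmtitle{Residuals of ADMM over nested sets}\label{le:sqrt}
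Consider Algorithm~\ref{alg:main}, fix any $\mu$, and let $B_k$ be as in~\eqref{eq:Bdef}. For all $k\ge1$,
\[
\sum_{t=1}^kt\,\delta_t^2\le4kRB_k\qquad\text{and}\qquad\sum_{t=1}^k\delta_t\le4\sqrt{kRB_k}.
\]
\end{lemma}
\begin{proof}
Write $B:=B_k$ and $d_t:=[D(W^t,\mu)]_+$. If $2B\ge kR$, then $\sum_{t\le k}t\delta_t^2\le\frac54k^2R^2\le\frac52kRB$. For the first inequality we may therefore assume that $\alpha:=2B/(kR)<1$. Define the moving averages
\[
\mu^0:=\mu,\quad b_0:=0,\qquad \mu^t:=(1-\alpha)\mu^{t-1}+\alpha\lambda^t,\quad b_t:=(1-\alpha)b_{t-1}+\alpha a_t .
\]
Let $c_t(W):=R^2-\norm{u(W)-u^t}^2\in[0,R^2]$. We claim that
\begin{equation}\label{eq:claim}
D(W,\mu^t)\le(1-\alpha)^tD(W,\mu)+b_t+\alpha c_t(W)\qquad\forall W\in\FF^t .
\end{equation}
This is clear for $t=0$. Let $t\ge1$ and $W\in\FF^t\subset\FF^{t-1}$. Inequality~\eqref{eq:B1} reads
\[
D(W,\lambda^t)\le a_t+c_t(W)-c_{t-1}(W).
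\]
Add $\alpha$ times this inequality to $1-\alpha$ times~\eqref{eq:claim} for $t-1$. The result is~\eqref{eq:claim} for $t$, with the additional term $-\alpha^2c_{t-1}(W)\le0$ on the right. This proves the claim.

Taking $W=W^\star$ in~\eqref{eq:claim} shows that $\beta_t:=R^2+b_t/\alpha\ge0$. Note that
\begin{equation}\label{eq:beta}
\beta_0=R^2,\qquad \beta_t-\beta_{t-1}=a_t-b_{t-1}.
\end{equation}
Taking $W=W^t\in\FF^{t-1}$ in~\eqref{eq:claim} for $t-1$ gives
\begin{equation}\label{eq:past}
D(W^t,\mu^{t-1})\le(1-\alpha)^{t-1}d_t+b_{t-1}+\alpha R^2 .
\end{equation}
Let $n_t:=\norm{\lambda^t-\mu^t}^2$ and $\Phi_t:=\beta_t+n_t\ge0$. Since $\lambda^t-\mu^t=(1-\alpha)(\lambda^t-\mu^{t-1})$, we have $\norm{\lambda^t-\mu^{t-1}}^2\ge(1+\alpha)n_t$. Apply~\eqref{eq:B2} at iteration $t$ with $\mu^{t-1}$ in place of $\mu$, and use~\eqref{eq:beta} and~\eqref{eq:past}. This yields
\begin{equation}\label{eq:step}
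\delta_t^2+\alpha n_t\le\Phi_{t-1}-\Phi_t+\alpha R^2+(1-\alpha)^{t-1}d_t .
\end{equation}

We also need a bound on the sum of the $\beta_t$. By~\eqref{eq:beta},
\[
\alpha\beta_{t-1}=a_t+\beta_{t-1}-\beta_t+\alpha R^2 .
\]
By~\eqref{eq:B2}, $\sum_{t\le k}a_t\le n_0+\sum_{t\le k}d_t=B^2-R^2$. Hence
\begin{equation}\label{eq:sumbeta}
\alpha\sum_{t=0}^{k-1}\beta_t\le B^2+\alpha kR^2 .
\end{equation}

Multiply~\eqref{eq:step} by $\chi_t:=1+\alpha(t-1)$ and sum over $t\in[k]$. These weights satisfy $\chi_t\ge\max\{1,\alpha t\}$ and $\chi_t(1-\alpha)^{t-1}\le1$. Summation by parts gives
\[
\sum_{t=1}^k\chi_t(\Phi_{t-1}-\Phi_t)\le\Phi_0+\alpha\sum_{t=1}^{k-1}(\beta_t+n_t).
\]
The terms $\alpha n_t$ here are absorbed by those on the left of~\eqref{eq:step}. Using $\Phi_0+\sum_{t\le k}d_t=B^2$, the bound~\eqref{eq:sumbeta}, and $\sum_{t\le k}\chi_t\le k+\alpha k^2/2$, we obtain
\[
\alpha\sum_{t=1}^kt\,\delta_t^2\le2B^2+2\alpha kR^2+\tfrac12\alpha^2k^2R^2 .
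\]
With $\alpha=2B/(kR)$, this reads $\sum_{t\le k}t\delta_t^2\le2kRB+2kR^2\le4kRB$. The first inequality is proved.

For the second, the first inequality and the monotonicity of $B_j$ give $\sum_{t\le j}t\delta_t^2\le4jRB$ for all $j\le k$. Summation by parts against the decreasing weights $t^{-1/2}$ then gives
\[
\sum_{t=1}^kt^{1/2}\delta_t^2\le4RB\sum_{t=1}^kt^{-1/2}.
\]
By the Cauchy--Schwarz inequality, $\sum_{t\le k}\delta_t\le2\sqrt{RB}\sum_{t\le k}t^{-1/2}\le4\sqrt{kRB}$.
\end{proof}

The proof does not use the rule by which cuts are selected. It applies to ADMM over any nested sequence of closed convex subsets of $\WW$ that contain $W^\star$.

\end{document}
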